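# Editing a Linear Threshold Network: Tight Conditional Hardness at Every Constant Budget Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far can an efficient algorithm shrink or enlarge a linear threshold cascade by editing $k$ edges? The known guarantees rest on supermodularity and measure differences in spread. We study the spread itself, and allow the algorithm $\beta k$ edges for any constant $\beta$. For edge deletion we assume the Unique Games Conjecture, a proof of which was announced in 2026. We show that the greedy trade-off, which leaves a fraction $e^{-\beta}$ of the avoidable spread, is optimal for every constant $\beta$. We also show that it is NP-hard to tell whether $k$ deletions confine the cascade to $n^{\varepsilon}$ of the $n$ nodes, or every $\beta k$ deletions leave $n^{1-\varepsilon}$ nodes active. For edge addition we prove the corresponding gap between $n^{1-\varepsilon}$ and $n^{\varepsilon}$ under the Small Set Expansion Hypothesis. Under these assumptions, the trivial ratio $n$ is essentially the best possible for both problems, even on acyclic networks with one source.

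**Keywords:** diffusion networks; network optimization; linear threshold model; hardness of approximation

## 1. INTRODUCTION

The operator of a network can rarely choose where a rumor or an infection starts, but can often change the links it travels on. Khalil, Dilkina and Song [8] formulated two such design problems for the linear threshold (LT) model.

> **Edge deletion problem:** Remove $k$ edges so that the expected spread from the sources is as small as possible.
>
> **Edge addition problem:** Insert $k$ edges from a candidate list so that the expected spread is as large as possible.

They proved that both objectives are supermodular and derived algorithms from this fact. Their guarantees, however, concern other quantities. For deletion, the greedy algorithm achieves a $1-1/e$ fraction of the best possible *decrease* in spread. It may therefore leave a third of the network infected when the optimum leaves almost nobody. For addition, the guarantee concerns the shortfall from the graph with all candidates present, and depends on a curvature parameter. This leaves open how well the two stated objectives can be approximated, and whether a larger budget helps.

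**Related work.** Kimura et al. [12] proposed greedy link blocking for the LT model. Later work [22, 25] gives fast algorithms with ratio $1-1/e-\varepsilon$ for the decrease in spread, and Xie et al. [25] prove that the exact problem is NP-hard. For the neighboring problem of seed selection, Liu and Tao [15] prove APX-hardness on acyclic LT networks. Extra budget is known to help in other models. When transmission is deterministic, a constant factor more budget gives a constant approximation of the remaining spread [6]. Babay et al. [1] obtain bicriteria results for classes of independent cascade instances.

Lower bounds for the LT model face a specific obstacle. A node is infected along a backward random walk, so edge deletion amounts to interdicting a Markov chain, as in [5]. A walk that crosses an edge forgets where it came from. The hardness of maximum coverage [4] therefore does not transfer directly. Indeed, stopping a target from ever being infected is just a minimum cut problem.

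The closest lower bounds are those of Svensson [23] for vertex deletion in acyclic graphs and Lee [13] for length-bounded cuts and shortest path interdiction. We borrow their idea of hiding a cyclic counter in one coordinate of a long code. With very small weights the spread is governed by shortest paths, so Lee's work is also a natural route to bounds of the type in our Theorem 8. Those analyses show that some path survives. A tight trade-off requires the total probability of the surviving paths.

**Our contributions.** Fix constants $\beta\ge1$ and $\varepsilon>0$. An algorithm may edit $\beta k$ edges and is compared with the optimum for $k$ edges. The following results hold on acyclic networks with a single source, provided $\mathrm{P}\ne\mathrm{NP}$.

- Under the Unique Games Conjecture (UGC), no efficient deletion algorithm can guarantee to leave only an $e^{-\beta}-\varepsilon$ fraction of the avoidable spread (Theorem 7 and Corollary 12). Greedy attains $e^{-\beta}$.
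- Under the UGC, the remaining spread cannot be approximated within $n^{1-\varepsilon}$ (Theorem 8). Both deletion results also hold for deleting nodes.
- Under the Small Set Expansion Hypothesis (SSEH), edge addition cannot be approximated within $n^{1-\varepsilon}$ (Theorem 9).

A proof of the UGC appears in the preprint [19]. Given that proof, the deletion results need only $\mathrm{P}\ne\mathrm{NP}$.

Our main tool is an inequality for the average *logarithm* of a survival probability (Proposition 5). It says that on the hard instances no set of edges does appreciably better than random deletion.

These three results cover constant budget factors. With a factor $O(\log n)$, greedy deletion is nearly optimal, and we do not determine whether a factor that large is necessary. For addition, even a polylogarithmic factor does not give a polylogarithmic approximation under the Exponential Time Hypothesis (Proposition 10).

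## 2. LINEAR THRESHOLD MODEL

This section recalls the model, translates it into Markov chains, and states our assumptions.

### 2.1 Cascades and Backward Walks

An influence graph $G=(V,E,w)$ has $n$ nodes and nonnegative weights with $\sum_u w(u,v)\le1$ for each $v$. Every node draws an independent uniform threshold in $[0,1]$. It becomes active once the weight from its active in-neighbors reaches that threshold. The spread $\sigma(a,G)$ is the expected final number of active nodes when only $a$ is active initially. As in [8], editing an edge leaves all other weights unchanged. The objective in [8] sums $\sigma(a,\cdot)$ over a set of sources, and one source suffices for our lower bounds.

The *backward walk* moves from $v$ to $u$ with probability $w(u,v)$ and stops with the remaining probability. Let $G$ be acyclic. By the live-edge representation [7], the probability that $v$ becomes active in $G\setminus S$ equals the probability that its backward walk in $G$ reaches $a$ without meeting $S$.

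### 2.2 Gated Chain Representation

A *gated chain* is a finite acyclic Markov chain with rational transition probabilities. It has a start state and a single absorbing end state, and some of its other states are called *gates*. For a set $F$ of gates, let $s(F)$ be the probability that the chain avoids $F$.

Chains are put *in series* by identifying the end of each with the start of the next. Their survival probabilities then multiply.

**LEMMA 1.** *Given a gated chain with $c$ states and integers $H\ge2$ and $N\ge1$, one can construct an acyclic influence graph $G$ with source $a$ in time polynomial in $H$, $N$ and the size of the chain. It has $n=N+n_0$ nodes, where $n_0\le cH$, and $\sigma(a,G)=n$. Each gate has its own gate edge, and the following hold.*

1. *Deleting the gate edges of $F$, or one endpoint of each, leaves a spread between $Ns(F)$ and $Ns(F)+n_0$.*
2. *For every set $S$ of at most $N$ edges or non-source nodes, there is a gate set $F$ with $|F|\le|S|$ and*
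$$\sigma(a,G\setminus S)\ge (N-|S|)\bigl(s(F)-|S|/H\bigr).$$

**PROOF.** We describe the backward walk. The edges of $G$ point against its moves and are weighted by their probabilities.

The end state becomes $a$. A gate becomes two nodes, traversed in succession along its gate edge. Every other state becomes $H$ copies, one of which is chosen uniformly on entry. Finally, add $N$ leaves, each of which moves to a uniform copy of the start state. Every walk reaches $a$, and the walk from a leaf simulates the chain. This gives the first claim.

For the second claim, discard the at most $|S|$ leaves that belong to $S$ or have an incoming edge in $S$. For each element of $S$ that is a gate node or an edge incident with one, put one such gate in $F$. Each remaining element that a retained walk can meet is a copy or an edge incident with a copy. It is met with probability at most $1/H$. A union bound finishes the proof. □

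### 2.3 Complexity Assumptions

A *unique game* is a bipartite multigraph on $W\cup W'$ with a permutation $\pi_e$ of $[R]$ on every edge. A labeling $\mathrm{lab}$ satisfies $e=(u,v)$ if $\pi_e(\mathrm{lab}(u))=\mathrm{lab}(v)$. The value of the game is the largest fraction of edges that a labeling satisfies.

The UGC [9] says that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$. One may assume that all vertices of $W$ have the same degree [11].

We use the SSEH [20] through the following consequence, proved in [21, Theorem 3.5] and stated for regular graphs in [24]. Let $M$ be the random walk operator of a regular graph, and $\mu$ the uniform measure on its vertices. For every integer $q\ge2$ and all small $\eta,\gamma>0$, it is NP-hard to distinguish:

- **Yes:** some set $O$ has $\mu(O)=1/q$ and $\langle 1_O,M1_O\rangle\ge(1-2\eta)/q$.
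- **No:** every set $O$ satisfies
$$\langle 1_O,M1_O\rangle\le\mu(O)^{1+\eta/4}+\gamma. \tag{1}$$

The cited No case uses the Gaussian noise stability $\Gamma_{1-\eta/2}(\mu(O))$. It implies (1) because $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$.

## 3. SPACE OF HIDDEN CLOCKS

We now build a chain from a unique game and establish four of its properties. The first three are proved in the appendix.

Fix integers $m\ge5$ and $L,T\ge2$. Let
$$\Omega=W\times\mathbb Z_m^R\times\mathbb Z_T .$$
A point $X=(u,x,t)$ consists of a vertex, one clock $x_i$ for each label, and a time stamp. Expectations, inner products and norms on $\Omega$ use the uniform measure, which each of the following moves preserves.

- A **tick** replaces $x$ by $x+\xi$, where the $\xi_i$ are independent Bernoulli$(1/L)$ variables. We write $X+\xi$ for the result and $Q$ for the Markov operator.
- A **hop** picks a uniform edge $e=(u,v)$ at $u$, and then a uniform edge $e'=(u',v)$ at $v$. It moves to $(u',x',t+1)$, where $x'_{\pi_{e'}^{-1}(j)}=x_{\pi_e^{-1}(j)}$ for all $j$. Its operator is $BD$, where $B$ changes $(u,x)$ and $D$ increments $t$.
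- A **flight** makes $i\ge1$ hops with probability $p_i$, where $\sum_i p_iz^i=1-\sqrt{1-z}$. The $p_i$ are positive rationals with sum $1$. Its operator is $U=\sum_ip_i(BD)^i$.

Put $P=QU$. The second half of a $B$-move is the time reversal of the first. Thus $B=KK^*$ for an averaging operator $K$, and the spectrum of $B$ lies in $[0,1]$.

The operators $Q$ and $D$ are convolutions, and so they are normal. All three operators commute, since the law of $\xi$ is invariant under permutations. They therefore have a common orthonormal eigenbasis. We denote the eigenvalues by $\lambda_Q,\lambda_B,\lambda_D$, so that those of $U$ and $P$ are
$$\lambda_U=1-\sqrt{1-\lambda_B\lambda_D},\qquad \lambda=\lambda_Q\lambda_U .$$

The *clock chain* has states $(j,X)$ in layers $j=1,\dots,m$. From its start state it moves to a uniform point of layer $1$. At $(j,X)$ it acts as follows.

- With probability $1/(L+1)$ it moves to $(j+1,X)$. Layer $m+1$ is the end state.
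- Otherwise it draws a uniform $\zeta\in[L]^R$ and visits the gate $(j,X,\zeta)$. It ticks with $\xi_i=1[\zeta_i=1]$, takes a flight, and remains in layer $j$.

Set $k=|\Omega|L^{R-1}$, so each layer has $kL$ gates. The chain has cycles because $t$ wraps around. We remove them in Section 4.1.

### 3.1 Sector Property

The first property limits how periodic the chain can be. Call $z$ *$C$-sectorial* if $|1-z|\le C(1-|z|)$. Obtaining this condition from the distribution $(p_i)$ is a known device in operator theory [3].

**PROPOSITION 2.** *Products of $C$-sectorial numbers are $C$-sectorial. Every $\lambda_Q$ is $m$-sectorial, and every $\lambda_U$ is $5$-sectorial.*

### 3.2 Smoothness of Reciprocals

For $h:\Omega\to[0,1]$ and an integer $\tau\ge1$, define the smoothed function
$$g_\tau=UP^\tau h .$$
It also takes values in $[0,1]$. The second property says that its reciprocal is smooth too.

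**PROPOSITION 3.** *For $\varepsilon\in(0,1)$, the function $\psi=1/(g_\tau+\varepsilon)$ satisfies $\|(I-P)\psi\|\le C/\tau$, where $C$ depends only on $m$ and $\varepsilon$.*

### 3.3 Absence of Jumps

A function of a single clock can jump on a fraction of ticks of order $1/L$. If the game has small value, a smoothed function cannot.

**PROPOSITION 4.** *For all $m\ge5$ and $\theta,\varepsilon,\delta>0$ there are $L_0$ and $\gamma_0>0$ with the following property. If $L\ge L_0$, $\tau\ge\theta L$ and the game has value at most $\gamma_0$, then every $h:\Omega\to[0,1]$ satisfies*
$$\Pr\bigl[\,|g_\tau(X+\xi)-g_\tau(X)|>\varepsilon\,\bigr]\le\delta/L .$$
*The constants do not depend on $R$ or $T$.*

### 3.4 Layer Inequality

Fix a gate set $F$, and let $F_j$ be its part in layer $j$. Let $h_j(X)$ be the probability of avoiding $F$ when starting from $(j,X)$, with $h_{m+1}=1$. Define
$$\Phi(h)=\mathbb E\ln(h+\varepsilon).$$

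**PROPOSITION 5.** *For all $m\ge5$ and $\varepsilon,\delta\in(0,1)$ there are $L$ and $\gamma_0>0$ such that, if the game has value at most $\gamma_0$, then for all $T$, $F$ and $j$,*
$$\Phi(h_{j+1})-\Phi(h_j)\le |F_j|/k+\delta .$$

The idea is to divide the equation for $h_j$ by $h_j$ and take expectations. Since $h_j$ may be irregular near $F$, we divide by a smoothed version. A second, finer smoothing controls the error.

**PROOF.** Write $h=h_j$, $f=h_{j+1}$ and $\mathcal L=L(I-P)$. Let $X$ and $\zeta$ be uniform, let $Y=X+\xi$, and let $1_F$ indicate that $(j,X,\zeta)\in F$. Conditioning on the first move gives
$$\mathcal Lh+\kappa=f-h,\qquad \kappa(X)=L\,\mathbb E\bigl[1_F\cdot(Uh)(Y)\mid X\bigr]\ge0 . \tag{2}$$
Constants in $O(\cdot)$ below depend only on $m$ and $\varepsilon$.

*Energy bounds.* For a real function $v$, define
$$\mathcal E(v)=\langle\mathcal Lv,v\rangle=\tfrac L2\,\mathbb E\bigl(v(X)-v(X')\bigr)^2=L\sum(1-\operatorname{Re}\lambda)|\hat v|^2 .$$
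Here $X'$ is one $P$-step from $X$, and the sum runs over the eigenbasis. Composing $v$ with a $C$-Lipschitz map multiplies $\mathcal E$ by at most $C^2$. Proposition 2 and Cauchy–Schwarz give
$$|\langle\mathcal Lv,v'\rangle|\le m\sqrt{\mathcal E(v)\mathcal E(v')} . \tag{3}$$

Pairing (2) with $h$ shows that $\mathcal E(h)\le1$, and hence $\mathcal E(g_\tau)\le1$. Pairing it with $|v|$ and using (3) gives
$$\langle\kappa,|v|\rangle\le\|v\|+m\sqrt{\mathcal E(v)} . \tag{4}$$

Equation (2) also implies $h\le Ph+1/L$ pointwise. Iterating this and applying $U$ gives the pointwise bound
$$Uh\le g_\tau+\tau/L . \tag{5}$$

By Proposition 2,
$$|1-\lambda_U\lambda^\tau|^2\le2m(1-|\lambda|^{\tau+1})\le4m\tau(1-\operatorname{Re}\lambda).$$
Consequently,
$$\|h-g_\tau\|^2\le4m\tau/L . \tag{6}$$

*Choice of two scales.* Take an integer $J\ge3/\varepsilon$. Set $\theta_0=1/J$ and $\theta_{i+1}=\theta_i^3$ for $i<J$. Let $L$ be a multiple of $1/\theta_J$, and put $\tau_i=\theta_iL$.

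Every eigenvalue $\lambda\ne1$ has $|\lambda|<1$ and satisfies
$$\sum_{i<J}|\lambda^{\tau_i}-\lambda^{\tau_{i+1}}|\le\frac{|1-\lambda|}{1-|\lambda|}\le m .$$
Each summand is at most $2$, so $\sum_{i<J}\mathcal E(g_{\tau_i}-g_{\tau_{i+1}})\le2m$. Choose the index $i$ with the smallest term. Write $g=g_{\tau_i}$, $g'=g_{\tau_{i+1}}$ and $\theta=\theta_i\le1/J$. Together with (6), this gives
$$\mathcal E(g'-g)\le\frac{2m}{J},\qquad\|h-g\|=O(\theta^{1/2}),\qquad\|h-g'\|=O(\theta^{3/2}). \tag{7}$$
We pair (2) with $\psi=1/(g+\varepsilon)$ and estimate its three terms.

*The right-hand side.* Since $y-1\ge\ln y$,
$$\langle f-g,\psi\rangle=\mathbb E\Bigl[\frac{f+\varepsilon}{g+\varepsilon}-1\Bigr]\ge\Phi(f)-\Phi(g).$$
Both $|\langle g-h,\psi\rangle|$ and $|\Phi(g)-\Phi(h)|$ are at most $\|g-h\|/\varepsilon$. Hence
$$\langle f-h,\psi\rangle\ge\Phi(f)-\Phi(h)-O(J^{-1/2}). \tag{8}$$

*The motion term.* Decompose
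$$\langle\mathcal Lh,\psi\rangle=\langle\mathcal Lg,\psi\rangle+\langle\mathcal L(g'-g),\psi\rangle+\langle h-g',\mathcal L^*\psi\rangle .$$
Since $X$ and $X'$ have the same law, the first summand satisfies
$$\langle\mathcal Lg,\psi\rangle=L\,\mathbb E\Bigl[1-\frac{g(X')+\varepsilon}{g(X)+\varepsilon}\Bigr]\le-L\,\mathbb E\ln\frac{g(X')+\varepsilon}{g(X)+\varepsilon}=0 .$$
The second summand is $O(J^{-1/2})$ by (3), (7) and $\mathcal E(\psi)\le\varepsilon^{-4}$.

Since $\mathcal L$ is normal, Proposition 3 gives $\|\mathcal L^*\psi\|=\|\mathcal L\psi\|=O(1/\theta)$. By (7), the third summand is $O(\theta^{1/2})$. Thus
$$\langle\mathcal Lh,\psi\rangle\le O(J^{-1/2}). \tag{9}$$

*The deletion term.* We have $\langle\kappa,\psi\rangle=L\,\mathbb E[1_F\,(Uh)(Y)\,\psi(X)]$. Consider the events
$$E_1=\{g'(Y)>g'(X)+\varepsilon/3\},\qquad E_2=\{g'(X)>g(X)+\varepsilon/3\}.$$
Outside both events, (5) gives $(Uh)(Y)\le g'(Y)+\varepsilon/3\le g(X)+\varepsilon$. That part of the expectation contributes at most $L\,\mathbb E[1_F]=|F_j|/k$.

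The event $E_1$ contributes at most $L\Pr[E_1]/\varepsilon$. The event $E_2$ depends only on $X$, so it contributes at most $3\varepsilon^{-2}\langle\kappa,|g'-g|\rangle$. This is $O(J^{-1/2})$ by (4) and (7).

Combining these estimates with (2), (8) and (9) yields
$$\Phi(f)-\Phi(h)\le|F_j|/k+O(J^{-1/2})+L\Pr[E_1]/\varepsilon .$$
First choose $J$ to make the middle term at most $\delta/2$. Then apply Proposition 4 with parameters $\theta_J$, $\varepsilon/3$ and $\varepsilon\delta/2$. It supplies $\gamma_0$ and a lower bound on $L$ that make the last term at most $\delta/2$. □

## 4. HARDNESS OF NETWORK OPTIMIZATION

We first treat deletion, using the clock chain. Addition requires a different chain.

### 4.1 Edge Deletion Problem

**THEOREM 6.** *Assume the UGC, and let $\varepsilon\in(0,1)$. Given a gated chain and an integer $k$, it is NP-hard to distinguish:*

- ***Yes:*** *some set $F$ of $k$ gates has $s(F)\le\varepsilon$.*
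- ***No:*** *every gate set $F$ has $s(F)\ge e^{-|F|/k}-\varepsilon$.*

**PROOF.** Take $m\ge32/\varepsilon^2$. Obtain $L$ and $\gamma_0$ from Proposition 5 with $\delta=\ln(1+\varepsilon)/m$.

The total number $\nu$ of hops in the clock chain is almost surely finite, and its law depends only on $m$ and $L$. Choose an integer $\nu_0\ge1$ with $\Pr[\nu>\nu_0]\le\varepsilon/4$. Then choose
$$T\ge4\nu_0/\varepsilon,\qquad\gamma\le\min\{\gamma_0,\ \varepsilon/(8\nu_0)\},$$
and start from a unique game with gap $(1-\gamma,\gamma)$.

View the time stamp as an integer in $\{0,\dots,T-1\}$. Modify the clock chain so that a flight that would take the stamp to $T$ or beyond leads directly to the end state. Every flight increases the stamp, so the result is acyclic. Since $m,L,T,R$ are constants, it has polynomial size and rational transition probabilities computable in polynomial time. Its run can be coupled to be a prefix of the original run, followed by the end state.

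*No case.* Summing Proposition 5 over the layers gives
$$\Phi(h_1)\ge\ln(1+\varepsilon)-|F|/k-m\delta=-|F|/k .$$
Stopping early can only help the chain avoid $F$. By Jensen's inequality,
$$s(F)+\varepsilon\ge\mathbb Eh_1+\varepsilon\ge e^{\Phi(h_1)}\ge e^{-|F|/k}.$$

*Yes case.* Let $\mathrm{lab}$ satisfy a $1-\gamma$ fraction of the edges. Take
$$F=\{(j,(u,x,t),\zeta):\ x_{\mathrm{lab}(u)}=0,\ \zeta_{\mathrm{lab}(u)}=1\}.$$
This is a $1/(mL)$ fraction of the $mkL$ gates, so $|F|=k$. Call $x_{\mathrm{lab}(u)}$ the *true clock*. A hop along two satisfied edges preserves it.

In the unmodified chain, let $Z$ count the ticks that advance the true clock. At every state $(j,X)$, such a tick and a change of layer each have probability $1/(L+1)$. Thus $Z$ is a sum of $m$ independent geometric variables, each of mean $1$ and variance $2$.

The initial true clock is uniform and independent of $Z$. The probability that $Z$ increments from this value include no step from $0$ to $1$ is therefore
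$$\mathbb E(m-Z)_+/m\le\sqrt{2/m}\le\varepsilon/4 .$$

Outside this event, the modified chain meets $F$ unless one of three things happens:

- There are more than $\nu_0$ hops, which has probability at most $\varepsilon/4$.
- The initial stamp is at least $T-\nu_0$, which has probability at most $\varepsilon/4$.
- One of the first $\nu_0$ hops uses a violated edge. Each edge used is uniformly distributed, so this has probability at most $2\nu_0\gamma\le\varepsilon/4$.

Hence $s(F)\le\varepsilon$. □

**The trade-off curve.** To add a *bypass of probability $\rho$* to a chain, give it a new start state. This state moves to the end with probability $\rho$ and to the old start otherwise. The survival probability becomes $\rho+(1-\rho)s(F)$.

**THEOREM 7.** *Assume the UGC. Fix $\beta,\varepsilon>0$ and a rational $\rho\in[0,1)$. Given an acyclic influence graph with $\sigma(a,G)=n$ and an integer $k$, it is NP-hard to distinguish:*

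- ***Yes:*** *some set $S$ of $k$ edges has $\sigma(a,G\setminus S)\le(\rho+\varepsilon)n$.*
- ***No:*** *every set $S$ of at most $\beta k$ edges has*
$$\sigma(a,G\setminus S)\ge\bigl(\rho+(1-\rho)e^{-|S|/k}-\varepsilon\bigr)n .$$

*The same holds for deleting non-source nodes.*

**PROOF.** We may assume $\varepsilon<1$. Apply Theorem 6 with $\varepsilon'=\varepsilon/3$, and add a bypass of probability $\rho$. Apply Lemma 1 with $H\ge\beta k/\varepsilon'$ and $N\ge(n_0+\beta k)/\varepsilon'$.

In the Yes case, the spread is at most $N(\rho+\varepsilon')+n_0\le(\rho+\varepsilon)n$. In the No case, $N-|S|\ge(1-\varepsilon')n$, and the second factor in Lemma 1(2) is at least $\rho+(1-\rho)e^{-|S|/k}-2\varepsilon'$. Multiplying gives the claim. □

**The remaining spread.** The No case of Theorem 6 holds for gate sets of every size. We can therefore amplify it in series, however the budget is divided among the copies.

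**THEOREM 8.** *Assume the UGC. Fix $\beta\ge1$ and $\varepsilon\in(0,1/2)$. Given an acyclic influence graph with $\sigma(a,G)=n$ and an integer $k$, it is NP-hard to distinguish:*

- ***Yes:*** *some $k$ edge deletions leave spread at most $n^\varepsilon$.*
- ***No:*** *any $\beta k$ or fewer edge deletions leave spread at least $n^{1-\varepsilon}$.*

*The same holds for deleting non-source nodes.*

**PROOF.** Let $b\ge2$ be an integer constant, to be chosen below, and put $\varepsilon_0=1/(2b)$. Take the chain of Theorem 6 for $\varepsilon_0$, with budget $k_0$, and add a bypass of probability $\varepsilon_0$.

In the Yes case, $k_0$ gates leave survival probability at most $1/b$. In the No case, every $F$ leaves at least
$$\varepsilon_0+(1-\varepsilon_0)\bigl(e^{-|F|/k_0}-\varepsilon_0\bigr)\ge e^{-|F|/k_0-1}.$$

Let this chain have $c\ge k_0$ states. Put $r=\lceil\ln c\rceil$ copies in series, and set $k=rk_0$. In the Yes case, $k$ gates leave survival probability at most $b^{-r}$. In the No case, any $\beta k$ gates leave at least $e^{-(\beta+1)r}$.

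Apply Lemma 1 with
$$H=\lceil2\beta k\,e^{(\beta+1)r}\rceil,\qquad N=b^r .$$
Both are polynomial in $c$. Since $k\le rc\le e^{2r}$, the three quantities $n_0+1$, $2\beta k$ and $8e^{(\beta+1)r}$ are at most $e^{Cr}$, where $C$ depends only on $\beta$. Choose $b\ge e^{C/\varepsilon}$. All three are then at most $N^\varepsilon$, and $n\le2N$.

In the Yes case, the spread is at most $1+n_0\le n^\varepsilon$. In the No case, it is at least
$$\frac N2\cdot\frac{e^{-(\beta+1)r}}2\ \ge\ \frac{n}{8e^{(\beta+1)r}}\ \ge\ n^{1-\varepsilon}. \qquad\square$$

### 4.2 Edge Addition Problem

To obtain an addition instance from Lemma 1, take $H=2$, remove all gate edges, and make them the candidates. Adding an edge *opens* its gate. If the chain visits only open gates with probability $p$, then the spread lies between $Np$ and $Np+n_0$. We call $p$ the *passing probability*.

**THEOREM 9.** *Assume the SSEH. Fix $\beta\ge1$ and $\varepsilon\in(0,1/2)$. For single-source addition instances that are acyclic even with all candidates present, it is NP-hard to distinguish:*

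- ***Yes:*** *some $k$ added edges give spread at least $n^{1-\varepsilon}$.*
- ***No:*** *any $\beta k$ or fewer added edges give spread at most $n^\varepsilon$.*

**PROOF.** Choose the constants in the following order. Take a small $\eta\le\varepsilon/50$, and then $q$ with $(32\beta/q)^{\eta/4}\le1/48$. Take a multiple $\ell$ of $8$ with $\ell\ge(\log_2q)/\eta$. Finally, put $\gamma=2^{-\ell/2}/48$. Let $\Gamma$ be a regular graph as in Section 2.3, with $n_\Gamma$ vertices.

A *block* has gates $(i,v)$ for $0\le i\le\ell$ and $v\in\Gamma$. It visits them along an $\ell$-step random walk in $\Gamma$ from a uniform vertex. Suppose that the open gates in layer $i$ form the set $O_i$. The passing probability of the block is $\mathbb Ef_\ell$, where
$$f_0=1_{O_0},\qquad f_{i+1}=1_{O_{i+1}}\cdot Mf_i .$$

Put $r$ blocks in series, and set
$$k=r(\ell+1)n_\Gamma/q,\qquad N=2^{r\ell/8}.$$
Since $n_0=O(r\ell n_\Gamma)$, some $r=O(\log n_\Gamma)$ gives $n_0+1\le N^\eta$. The instance then has polynomial size.

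*Yes case.* Open the nonexpanding set $O$ in every layer. The operator $M_O=1_OM1_O$ is self-adjoint, and $\ell$ is even. Jensen's inequality over its spectrum gives
$$\langle1_O,M_O^\ell1_O\rangle\ge q^{-1}(1-2\eta)^\ell\ge2^{-5\eta\ell}.$$
The spread is therefore at least $N\cdot2^{-5\eta\ell r}=N^{1-40\eta}$, which is at least $n^{1-\varepsilon}$ on large instances.

*No case.* Let $h$ take values in $[0,1]$ and have support of measure at most $32\beta/q$. Let $(v,v')$ be a random edge. Integrating (1) over the level sets of $h^2$ gives
$$\mathbb E\min\{h(v),h(v')\}^2\le\|h\|^2/48+\gamma .$$
The product $h(v)h(v')$ is the minimum times the maximum, and the maximum has second moment at most $2\|h\|^2$. By Cauchy–Schwarz,
$$\langle h,Mh\rangle^2\le2\|h\|^2\bigl(\|h\|^2/48+\gamma\bigr). \tag{10}$$

At least $r/2$ blocks contain at most $2\beta k/r$ open gates. Fix such a block. At most $(\ell+1)/8$ of its layers have $\mu(O_i)>16\beta/q$. Hence at least $\ell/2$ indices $i$ satisfy $\mu(O_i\cup O_{i+1})\le32\beta/q$.

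The numbers $a_i=\|f_i\|^2$ are nonincreasing. At one of these indices, take $h=\max\{f_i,f_{i+1}\}$, so that $\|h\|^2\le2a_i$. By (10),
$$a_{i+1}^2=\langle f_{i+1},Mf_i\rangle^2\le4a_i(a_i/24+\gamma).$$
If $a_i\ge48\gamma=2^{-\ell/2}$, this gives $a_{i+1}\le a_i/2$. It follows that $a_\ell\le2^{-\ell/2}$, so the block is passed with probability at most $2^{-\ell/4}$.

The whole chain is thus passed with probability at most $2^{-r\ell/8}=1/N$. The spread is at most $1+n_0\le n^\varepsilon$. □

For larger budgets, a direct reduction from Densest $k$-Subgraph gives a weaker gap.

**PROPOSITION 10.** *Assume the Exponential Time Hypothesis, and fix $c>0$. No polynomial-time algorithm always adds at most $k\log^cn$ edges and attains a $1/\log^cn$ fraction of the optimal spread for $k$ edges.*

**PROOF.** Take a Densest $k$-Subgraph instance with $m_\Gamma$ edges and optimum $d\ge1$. Let a chain sample a uniform oriented edge $(u,v)$ by visiting gate $(1,u)$ and then gate $(2,v)$. Use budget $2k$ and $N=(n_0m_\Gamma)^2$.

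The optimal spread is at least $Nd/m_\Gamma$. On large instances the additive term $n_0$ is negligible. The algorithm's output therefore names at most $2k\log^cn$ vertices, which span at least $d/(2\log^cn)$ edges.

Discarding vertices of minimum degree until at most $k$ remain loses a factor $O(\log^{2c}n)$. We obtain a polylogarithmic approximation for Densest $k$-Subgraph, which Manurangsi [16] rules out under the hypothesis. □

## 5. MATCHING ALGORITHMS

The spread always lies between $1$ and $n$, so every feasible solution is an $n$-approximation. This matches Theorems 8 and 9 up to the $\varepsilon$ in the exponent.

Theorem 7 is matched by the greedy deletion rule of [8], run for more than $k$ steps. The analysis is standard [14, 17], and we include it for completeness. Write $\sigma_0=\sigma(a,G)$, and let $\mathrm{OPT}$ be the least spread attainable with $k$ deletions.

**LEMMA 11.** *After $t$ exact greedy deletions, the spread $\sigma_t$ satisfies*
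$$\sigma_t\le\mathrm{OPT}+e^{-t/k}(\sigma_0-\mathrm{OPT}).$$
*In particular, $t=\lceil k\ln(n/\varepsilon)\rceil$ gives $\sigma_t\le(1+\varepsilon)\mathrm{OPT}$.*

**PROOF.** Deleting the $k$ optimal edges in addition to the current ones lowers the spread by at least $\sigma_t-\mathrm{OPT}$. By supermodularity [8], one of them alone achieves a $1/k$ fraction of this. Hence $\sigma_{t+1}-\mathrm{OPT}\le(1-1/k)(\sigma_t-\mathrm{OPT})$. The last claim uses $\sigma_0\le n$ and $\mathrm{OPT}\ge1$. □

On acyclic graphs the spread can be computed exactly in polynomial time [2], so the lemma describes a polynomial-time algorithm there.

**COROLLARY 12.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Fix $\beta>0$ and $0<\varepsilon<e^{-\beta}$. Even on acyclic graphs, no polynomial-time algorithm always deletes at most $\beta k$ edges and leaves spread at most*
$$\mathrm{OPT}+(e^{-\beta}-\varepsilon)(\sigma_0-\mathrm{OPT}).$$
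*In particular, the ratio $1-1/e$ of [8] for the decrease in spread is optimal.*

**PROOF.** Apply Theorem 7 with $\rho=0$ and error $\varepsilon/3$. On a Yes instance, the algorithm would leave spread at most $(e^{-\beta}-2\varepsilon/3)n$. This is impossible on a No instance, so evaluating its output would distinguish the two cases. □

## APPENDIX

**Proof of Prop. 2.** If $z$ and $z'$ are $C$-sectorial, then
$$|1-zz'|\le|1-z|+|z|\,|1-z'|\le C(1-|zz'|).$$

Let $\omega=e^{2\pi i/m}$. The eigenvalue of $Q$ on the character indexed by $\alpha\in\mathbb Z_m^R$ is
$$q_\alpha=\prod_iz_i,\qquad z_i=1-(1-\omega^{\alpha_i})/L .$$
Suppose $\alpha_i\ne0$, and put $y=|1-\omega^{\alpha_i}|\in[4/m,2]$. Then $|1-z_i|=y/L$, and
$$1-|z_i|\ge\frac{1-|z_i|^2}2=\frac{(1-1/L)\,y^2}{2L}\ge\frac{y^2}{4L}.$$
Thus each $z_i$ is $m$-sectorial, and so is $q_\alpha$. Writing $|\alpha|$ for the number of nonzero entries, we also obtain
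$$|1-q_\alpha|\le2|\alpha|/L,\qquad|q_\alpha|\le e^{-4|\alpha|/(m^2L)}. \tag{11}$$

For $U$, write $1-\lambda_U=re^{i\vartheta}$ with $|\vartheta|\le\pi/4$. We may assume $r>0$. Since $|1-r^2e^{2i\vartheta}|=|\lambda_B\lambda_D|\le1$, we have $r^2\le2\cos2\vartheta\le2\cos^2\vartheta$. Hence
$$1-|\lambda_U|^2=r(2\cos\vartheta-r)\ge r(2-\sqrt2)\cos\vartheta\ge(\sqrt2-1)r .$$
This gives $1-|\lambda_U|\ge r/5$. □

**Proof of Prop. 3.** Write $g=g_\tau$. Since $I-P=(I-Q)+Q(I-U)$, it suffices to bound $\|(I-Q)\psi\|$ and $\|(I-U)\psi\|$. Proposition 2 gives
$$|1-\lambda_Q|\,|\lambda_Q|^\tau\le m/\tau,\qquad|1-\lambda_U|^2|\lambda_U|^\tau=O(\tau^{-2}). \tag{12}$$

*Ticks.* We have $g=Q^\tau h'$, where $h'=U^{\tau+1}h$ takes values in $[0,1]$. Fix $X$, take independent ticks $\xi^0,\dots,\xi^\tau$, and let $Z=h'(X+\xi^0+\dots+\xi^\tau)$. Then $\mathbb E[Z\mid\xi^i]=g(X+\xi^i)$.

After centering, these $\tau+1$ variables are projections of $Z$ onto mutually orthogonal subspaces. They have equal variance, so $\operatorname{Var}_\xi g(X+\xi)\le1/\tau$. Taylor's theorem for $y\mapsto1/(y+\varepsilon)$ now gives, pointwise,
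$$|(I-Q)\psi|\le\varepsilon^{-2}|(I-Q)g|+\varepsilon^{-3}\bigl(1/\tau+|(I-Q)g|^2\bigr).$$
We have $|(I-Q)g|\le1$, and $\|(I-Q)g\|\le m/\tau$ by (12). Hence $\|(I-Q)\psi\|=O(1/\tau)$.

*Flights.* Since $|1-\lambda_U|^2=|1-\lambda_B\lambda_D|\le(1-\lambda_B)+|1-\lambda_D|$,
$$\begin{aligned}\|(I-U)\psi\|^2&\le\langle(I-B)\psi,\psi\rangle+\|\psi\|\,\|(I-D)\psi\|\\&\le\varepsilon^{-4}\langle(I-B)g,g\rangle+\varepsilon^{-3}\|(I-D)g\| .\end{aligned}$$
The second line holds because $y\mapsto1/(y+\varepsilon)$ is $\varepsilon^{-2}$-Lipschitz on $[0,1]$, $B$ is a reversible Markov operator, and $D$ is a shift.

Finally, $1-\lambda_B\le|1-\lambda_U|^2$ and $|1-\lambda_D|\le2|1-\lambda_U|^2$. By (12), both terms are $O(\tau^{-2})$. □

**Proof of Prop. 4.** Write $g=g_\tau$. Fix $(u,t)$, and split $g(u,\cdot,t)=f+f'$ into its Fourier parts with $|\alpha|\le d$ and $|\alpha|>d$. Both parts are real.

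*High degrees.* The function $g$ is $Q^\tau$ applied to a function with values in $[0,1]$. By (11),
$$\mathbb E\bigl(f'(x+\xi)-f'(x)\bigr)^2\le\frac4L\,\sup_{r>d}\ re^{-8\theta r/m^2}.$$
Choose $d$, depending only on $m,\theta,\varepsilon,\delta$, so that this is at most $\delta\varepsilon^2/(8L)$. Then $f'$ changes by more than $\varepsilon/2$ with probability at most $\delta/(2L)$.

*Low degrees.* Below, $C$ denotes constants that depend only on $m$ and $d$. Hypercontractivity [18, Chapter 10] gives $\|v\|_6\le C\|v\|_2$ for every $v$ of degree at most $d$ on $\mathbb Z_m^R$. In particular, $f$, $f^2$ and $f^3$ have $2$-norm at most $C$.

Let $S_z$ be translation by $z$, and let $\partial_i=S_{e_i}-I$. The binomial theorem gives
$$\mathbb E_x\bigl(f(x+z)-f(x)\bigr)^4=\sum_{j=1}^3(-1)^j\binom4j\bigl\langle f^{4-j},(S_z-I)f^j\bigr\rangle . \tag{13}$$
Expanding the product $q_\alpha$ shows that $Q-I-L^{-1}\sum_i\partial_i$ has norm at most $3^{3d}/L^2$ on functions of degree at most $3d$. Apply (13) with $z=\xi$ and with each $z=e_i$ to obtain
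$$\mathbb E\bigl(f(x+\xi)-f(x)\bigr)^4\le\frac1L\sum_i\|\partial_if\|_4^4+\frac C{L^2}.$$

Define the low-degree influences
$$\mathrm{Inf}_i=\sum_{|\alpha|\le d,\ \alpha_i\ne0}|\hat f(\alpha)|^2 .$$
They satisfy $\sum_i\mathrm{Inf}_i\le d$ and $\|\partial_if\|_2^2\le4\,\mathrm{Inf}_i$. A second use of hypercontractivity gives
$$\mathbb E\bigl(f(x+\xi)-f(x)\bigr)^4\le\frac CL\Bigl(\max_i\mathrm{Inf}_i+\frac1L\Bigr). \tag{14}$$

*Decoding.* It remains to bound the influences, which we do by the standard argument of [10]. Every flight contains a hop, so $g=K\tilde g$ for a function $\tilde g$ on $W'\times\mathbb Z_m^R\times\mathbb Z_T$ with values in $[0,1]$. Fix $t$. By convexity,
$$\mathrm{Inf}_i\bigl(g(u,\cdot,t)\bigr)\le\mathbb E_{e=(u,v)}\,\mathrm{Inf}_{\pi_e(i)}\bigl(\tilde g(v,\cdot,t)\bigr).$$

Let $\iota>0$. Label each $u$ by its most influential coordinate. Label each $v$ uniformly among its coordinates of influence at least $\iota/2$, of which there are at most $2d/\iota$. If there are none, use any label.

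Suppose that the label $i$ of $u$ has influence at least $\iota$. Then at least an $\iota/2$ fraction of the edges $e=(u,v)$ have $\pi_e(i)$ in the list of $v$. Each such edge is satisfied with probability at least $\iota/(2d)$. The game has value at most $\gamma_0$, so the fraction of such $u$ is at most $4d\gamma_0/\iota^2$. Therefore
$$\mathbb E_u\max_i\mathrm{Inf}_i\le\iota+4d\gamma_0/\iota^2 .$$

Choose $\iota$, then $\gamma_0$ and $L_0$, so that the average of (14) over $(u,t)$ is at most $\delta\varepsilon^4/(32L)$. By Markov's inequality, $f$ changes by more than $\varepsilon/2$ with probability at most $\delta/(2L)$. Adding the bound for $f'$ proves the proposition. □
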